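\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\code}{\mathcal C}
\newcommand{\dual}{\mathcal C^\perp}
\newcommand{\dualz}{\mathcal C^\perp_0}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\ff}{\mathbb F}
\newcommand{\bh}{\mathbf h}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}

\title{A Short Proof of the Refined Upper Bound on Stopping Redundancy
of Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stopping redundancy of a binary linear $[n,k,d]$ code is the least
number of rows in a parity-check matrix with no stopping set of size below
$d$. For $d\ge4$, Yakimenka and Skachek bounded it from above under the
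condition $(n-k-1)(d-1)\le 2^{d-1}$. We give a short, self-contained proof
of their bound. Full rank is expressed as a list of covering requirements
of the same kind as those coming from stopping sets, and one averaging
lemma handles both. The proof does not need the above condition, and it
reduces the term that accounts for the rank. It also applies to the $l$-th
stopping redundancy for $4\le l\le d$.
\end{abstract}

\section{Introduction}

Iterative decoding on the binary erasure channel gets stuck exactly when
the erased positions contain a \emph{stopping set}~\cite{di}. Extra rows in
the parity-check matrix can remove small stopping sets, but each of them
adds work for the decoder. One therefore asks how few rows suffice.

Let $\code$ be a binary linear $[n,k,d]$ code and put $r=n-k$. A
parity-check matrix of $\code$ is any matrix whose rows span the dual code
$\dual$.

\begin{define}
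A vector \emph{covers} a set $\cS$ of coordinates if it has exactly one
nonzero entry in $\cS$. A nonempty set covered by no row of a matrix $H$ is
a \emph{stopping set} of $H$. The least size of such a set is the
\emph{stopping distance} of $H$.
\end{define}

Supports of nonzero codewords are stopping sets of every parity-check
matrix, so its stopping distance is at most $d$.

\begin{define}[\cite{sv}]
The \emph{stopping redundancy} $\rho(\code)$ is the least number of rows in
a parity-check matrix of $\code$ that has stopping distance $d$.
\end{define}

Han and Siegel~\cite{hs} bounded $\rho(\code)$ by choosing the rows at
random. Han, Siegel and Vardy~\cite{hsv} improved this by following the
random rows with greedily chosen ones. Yakimenka and
Skachek~\cite[Theorem~1]{ys} refined the bound further by prescribing the
first few rows. Their theorem is the subject of this paper.

The difficult part of the proof in~\cite{ys} is to make the rows span
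$\dual$. That proof tracks the rank deficiency $\eta$ together with the
number of stopping sets. It imports an estimate for the expected rank of a
random matrix from~\cite{hsv}, and it computes the effect of a new row on
$\eta$. It then compares the two rates of decrease by a separate
inequality, quoted without proof, which requires
\begin{equation}\label{eq:cond}
(r-1)(d-1)\le 2^{d-1}.
\end{equation}
Yakimenka, Skachek, Bocharova and Kudryashov~\cite[Theorem~1]{ysbk} later
avoided~\eqref{eq:cond} by repairing the rank at the end, with up to
$r-d+1$ further rows. Their argument is shorter, but it does not recover
the bound of~\cite{ys}. For the extended Golay code with one prescribed
row, it gives $185$ in place of $180$~\cite[Table~I]{ysbk}.

We count the hyperplanes of $\dual$ that contain all the chosen rows, and
do not track $\eta$ at all. Half of the dual codewords lie outside any
given hyperplane, so a hyperplane is at least as easy to eliminate as a
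stopping set. Hyperplanes and stopping sets can thus be put into one list
and treated alike. All three arguments about the rank disappear, and so
does condition~\eqref{eq:cond}.

The scheme of prescribed, random and greedy rows is taken
from~\cite{hsv,ys}. The greedy step is the classical covering argument of
Johnson, Stein and Lov\'asz~\cite{johnson,stein,lovasz}, which Ahlswede and
Aydinian~\cite{aa} also applied to stopping redundancy. Testing the rank
against hyperplanes is standard, notably for random matrices; in the
present area it appears in~\cite[Propositions~3.2 and~3.7]{ht} as the case
of a single erasure. Our contribution is to carry the hyperplanes through
both the random and the greedy phase, in the same list as the stopping
sets.

\section{General Theorem}\label{sec:general}

As in~\cite{ys}, we assume throughout that $d\ge4$; for $d\le3$ one has
$\rho(\code)=r$~\cite[Theorem~3]{sv}. The Singleton bound gives
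$r\ge d-1\ge3$. We write $\dualz=\dual\setminus\{\mathbf 0\}$, and an
\emph{$i$-set} is a set of $i$ coordinates. One set \emph{misses} another
if the two are disjoint. For integers $s,t\ge0$ with $s+t<2^r$, let
\[
\pi_{s,t}(a)=\prod_{j=s+1}^{s+t}\left(1-\frac{a}{2^r-j}\right).
\]

\begin{lemma}\label{lm:avg}
Let $s,t\ge0$ and $s+t<2^r$.
\begin{enumerate}
\item[(a)] Suppose that a set of $s$ codewords of $\dualz$ misses each of
$A_1,\dots,A_x\subseteq\dualz$. Then $t$ new codewords of $\dualz$ can be
added to it so that it misses at most $\sum_{\nu=1}^x\pi_{s,t}(|A_\nu|)$ of
these sets.
\item[(b)] For every integer $a$ with $0\le a<2^r-s$, we have
$0\le\pi_{s,t}(a)\le(1-a2^{-r})^t$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A uniformly random $t$-subset of the $N=2^r-1-s$ unused codewords misses
$a\le N$ given ones with probability
$\binom{N-a}{t}/\binom Nt=\pi_{s,t}(a)$. The sum in~(a) is therefore the
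expected number of sets still missed, and some choice does not exceed it.
For~(b), either one factor of $\pi_{s,t}(a)$ is zero, or all its factors
lie in $(0,1-a2^{-r}]$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $d\ge4$, and let $\bh_1,\dots,\bh_\tau\in\dual$, $\tau\ge0$, be
linearly independent. Suppose that at most $u_i$ of the $i$-sets are
covered by none of them, for $i=3,\dots,d-1$. Let
$\varepsilon_t\ge2^{r-\tau-t}$ be real numbers. Then
\[
\rho(\code)\le\tau+\min_{t\ge0}\{t+\kappa_t\},
\]
where
\begin{align*}
\kappa_t&=\min\{m\ge0: Q_m(\lfloor\cD_t\rfloor)=0\},\\
Q_m(x)&=P_m(\cdots P_1(x)\cdots),\qquad Q_0(x)=x,\\
P_j(x)&=\left\lfloor x\left(1-\frac{(d-1)2^{r-d+1}}{2^r-(\tau+t+j)}\right)
\right\rfloor,\\
\cD_t&=\sum_{i=3}^{d-1}u_i\prod_{j=\tau+1}^{\tau+t}
\left(1-\frac{i\,2^{r-i}}{2^r-j}\right)+\varepsilon_t .
\end{align*}
Here $t$ and $m$ range over the values for which no denominator vanishes,
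that is, $\tau+t+m<2^r$, and $\min\emptyset=\infty$.
\end{theorem}

Theorem~1 of~\cite{ys} is this statement under the additional
hypothesis~\eqref{eq:cond}, with the minimum restricted to $t\ge r$ and
with
\[
\varepsilon_t=\frac1{2^{t-r}}\left(1+\frac{2/3}{2^{t-r+1}-1}\right).
\]
This value exceeds $2^{r-\tau-t}$ for $t\ge r$, so that theorem is
contained in Theorem~\ref{thm:main}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We call the following subsets of $\dualz$ \emph{targets}.
\begin{itemize}
\item For each $i$-set $\cS$ with $3\le i\le d-1$, take the set of dual
codewords that cover $\cS$. Since no nonzero codeword of $\code$ is
supported in $\cS$, the projection $\dual\to\ff_2^{\cS}$ is onto. Hence
this target has size $i\,2^{r-i}$.
\item For each nonzero linear map $f\colon\dual\to\ff_2$, take the set
$f^{-1}(1)$, which is the complement of a hyperplane. It has size
$2^{r-1}$.
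\end{itemize}
As $i\,2^{-i}$ is nonincreasing for $i\ge1$, every target has size between
$a\triangleq(d-1)2^{r-d+1}$ and $2^{r-1}$.

A set of dual codewords that meets all targets lies in no hyperplane, so it
forms the rows of a parity-check matrix. This matrix has no stopping set of
size $3,\dots,d-1$. It has none of size $1$ or $2$ either, because its
columns are nonzero and distinct when $d\ge4$. So, given $t$ with
$\kappa_t<\infty$, it suffices to meet all targets with at most
$\tau+t+\kappa_t$ codewords. Put $q_j=Q_j(\lfloor\cD_t\rfloor)$.

\textit{Step 1.} The set $\{\bh_1,\dots,\bh_\tau\}$ misses at most $u_i$ of
the targets that come from $i$-sets. It misses $2^{r-\tau}-1$ targets of
the second kind, one for each nonzero $f$ vanishing on it. Since
$\tau\le r<2^{r-1}$, Lemma~\ref{lm:avg}(b) gives
$\pi_{\tau,t}(i\,2^{r-i})\ge0$ and $\pi_{\tau,t}(2^{r-1})\le2^{-t}$. By
Lemma~\ref{lm:avg}(a), we can add $t$ codewords so that the number of
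missed targets is at most
\[
\sum_{i=3}^{d-1}u_i\,\pi_{\tau,t}(i\,2^{r-i})+(2^{r-\tau}-1)2^{-t}\le\cD_t .
\]
Being an integer, this number is at most $q_0$.

\textit{Step 2.} Let $1\le j\le\kappa_t$, and suppose that the
$s=\tau+t+j-1$ codewords chosen so far miss $x\le q_{j-1}$ targets. If
$x=0$, we are done. Otherwise, each missed target $A$ consists of unused
codewords and has $|A|\ge a$, so
\[
0\le\pi_{s,1}(|A|)\le p\triangleq1-\frac{a}{2^r-(\tau+t+j)} .
\]
By Lemma~\ref{lm:avg}(a), one more codeword brings the number of missed
targets down to at most
$\lfloor xp\rfloor\le\lfloor q_{j-1}p\rfloor=q_j$. Since $q_{\kappa_t}=0$,
all targets are met after at most $\kappa_t$ such additions.
\end{IEEEproof}

\section{Important Special Cases}

To apply Theorem~\ref{thm:main}, one needs the numbers $u_i$. For $\tau=0$
they are $\binom ni$. The counts for $\tau=1,2$ are due to~\cite{ys,ysbk},
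and we recall them for use in Section~\ref{sec:numerical}.

\begin{cor}\label{cor:rows}
Let $d\ge4$. If $\dual$ has a codeword of weight $w>0$, then
Theorem~\ref{thm:main} applies with $\tau=1$ and
\[
u_i=\binom ni-w\binom{n-w}{i-1}.
\]
If $\dual$ has two distinct codewords of weight $w$ whose supports share
$\Delta$ positions, then it applies with $\tau=2$ and
\begin{multline*}
u_i=\binom ni-2w\binom{n-w}{i-1}+\Delta\binom{n-2w+\Delta}{i-1}\\
+(w-\Delta)^2\binom{n-2w+\Delta}{i-2}.
\end{multline*}
\end{cor}

\begin{IEEEproof}
A word of weight $w$ covers $w\binom{n-w}{i-1}$ of the $i$-sets. Two
distinct nonzero binary words are linearly independent. A set covered by
both meets the union of their supports either in one shared position, or in
one unshared position of each word. The last two terms count these two
cases, and inclusion--exclusion gives the formula.
\end{IEEEproof}

Taking $w$ to be the minimum distance of $\dual$, and bounding the second
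formula by its maximum over $0\le\Delta\le w/2$, we obtain Corollaries~1
and~2 of~\cite{ys} without hypothesis~\eqref{eq:cond}.

\section{Stopping Redundancy Hierarchy}

One may also ask for a stopping distance smaller than $d$.

\begin{define}[\cite{hehn}]
For $l\le d$, the \emph{$l$-th stopping redundancy} $\rho_l(\code)$ is the
least number of rows in a parity-check matrix of $\code$ that has no
stopping set of size below $l$.
\end{define}

For small $l$, the analogue of~\eqref{eq:cond} tends to fail. In that case
\cite[Theorem~2]{ys} ignores the rank at first and then spends $r-l+1$ rows
on it. The second bound below shows that one row suffices whenever
$t\ge r-\tau$.

\begin{theorem}\label{thm:hier}
Let $4\le l\le d$. Take $\bh_1,\dots,\bh_\tau$, $u_i$, $\varepsilon_t$ and
$\kappa_t$ as in Theorem~\ref{thm:main}, with $l$ in place of $d$. Let
$\kappa_t^0$ be defined like $\kappa_t$, but with the term $\varepsilon_t$
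omitted. Then
\begin{align}
\rho_l(\code)&\le\tau+\min_{t\ge0}\{t+\kappa_t\},\label{eq:h1}\\
\rho_l(\code)&\le\tau+\min_{t\ge r-\tau}\{t+\kappa_t^0\}+1.\label{eq:h2}
\end{align}
\end{theorem}

\begin{IEEEproof}
For~\eqref{eq:h1}, repeat the proof of Theorem~\ref{thm:main} with
$i\le l-1$ and $a=(l-1)2^{r-l+1}$.

For~\eqref{eq:h2}, use the same targets and compute $q_j$ with
$\varepsilon_t$ omitted. As $2^{r-\tau-t}\le1$, Step~1 leaves at most
$q_0+1$ targets missed. In Step~2 we have $0\le p<1$, and hence
$\lfloor(q_{j-1}+1)p\rfloor\le q_j+1$. After at most $\kappa_t^0$
additions, at most one target is missed, and any of its elements serves as
the last row.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:numerical}

We illustrate~\eqref{eq:h1} with two calculations that can be checked by
hand; they are not claimed to be the best known values. Let $\code$ be the
self-dual $[24,12,8]$ extended Golay code, so that $r=12$. Prescribe any
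two distinct dual codewords of weight $8$. They have $\Delta\le4$, so
Corollary~\ref{cor:rows} allows $u_3=616$ and $u_4=3602$. We take
$\varepsilon_t=2^{10-t}$ and estimate the products by
Lemma~\ref{lm:avg}(b).

For $l=4$ and $t=10$,
\[
\cD_{10}\le616\,(5/8)^{10}+1<7 .
\]
The multipliers in $P_j$ are positive and less than $5/8$, so
$q_0,q_1,\dots$ are at most $6,3,1,0$. Thus $\rho_4(\code)\le2+10+3=15$.

For $l=5$ and $t=20$,
\[
\cD_{20}\le616\,(5/8)^{20}+3602\,(3/4)^{20}+2^{-10}<12 .
\]
The multipliers are now positive and less than $3/4$, so $q_0,q_1,\dots$
are at most $11,8,5,3,2,1,0$. Thus $\rho_5(\code)\le2+20+6=28$.

With the same two prescribed rows, \cite[Table~III]{ys} gives $25$ and
$36$, respectively.

\end{document}
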